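# Nested Intervals and the Limits of Preprocessing for the Uses Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaspers and Szeider showed that an AtMost-NValue constraint with $k$ holes in its domains has a kernel of size polynomial in $k$. We determine how far this guarantee extends to the more general constraint Uses$(X,Y)$, whose consistency problem is also fixed-parameter tractable in $k$. We show that a Uses constraint with $k$ holes can express an arbitrary Boolean function of $k$ variables. Consequently, Uses has no polynomial kernel in $k$ unless NP = coNP. The obstacle is the nesting depth $w$ of the interval domains in $Y$. We give a kernel of size $w\cdot k^{O(1)}$, and show that size $w^{1-\varepsilon}k^{O(1)}$ is impossible for every $\varepsilon>0$ unless NP = coNP. If holes occur only in the domains of $X$, there is a polynomial kernel regardless of $w$.

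## 1 Introduction

Several global constraints are intractable in general but easy when all domains are intervals. Bessière et al. [1] showed that such constraints are fixed-parameter tractable in the number $k$ of *holes* in the domains, and suggested looking for problem kernels.

Gaspers and Szeider [10] studied kernels for reasoning problems from several areas of AI, with mostly negative results. Their main positive result is a kernel with $O(k^2)$ variables and values for AtMost-NValue, which requires a set $X$ of variables to take at most $N$ different values. The kernel extends to NValue [10] and has been applied to multiple-interval graphs [7].

The constraint Uses$(X,Y)$ requires every value taken in $X$ to be taken in $Y$ as well [2]. AtMost-NValue is the special case where $Y$ consists of $N$ variables with unrestricted domains. It is therefore natural to ask whether the kernel survives when these domains are restricted.

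The lower bounds in [10] do not answer this question. The one for Uses concerns the number of values, and its instances have many holes. The one for the extended global cardinality constraint counts only holes in the sets of permitted cardinalities, and stores a formula in the variable domains. Here all holes count, so almost the entire instance has to be stored in intervals.

We show that the answer depends on the *nesting depth* $w$, the length of a longest chain of strictly nested interval domains in $Y$. For AtMost-NValue we have $w=1$. Our results are as follows.

1. Every Boolean function of $k$ variables is expressed by a Uses constraint with $k$ holes. Thus, without any complexity assumption, a summary that records which choices of intervals lead to a solution needs $2^k$ bits in the worst case (Corollary 1).
2. Unless NP = coNP, Uses has no kernel of size $w^{1-\varepsilon}k^{O(1)}$ for any $\varepsilon>0$, and in particular no polynomial kernel in $k$. This holds even if all domains in $X$ are intervals and each domain with a hole has two values (Theorem 4).
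3. With parameter $k$, the problem is WK[1]-hard (Theorem 5). Under a conjecture of Hermelin et al. [11], this also excludes polynomial Turing kernels, the alternative proposed in [10].
4. Uses has a kernel of size $w\cdot k^{O(1)}$, so the exponent of $w$ in the lower bound is tight. If $Y$ has no holes, the size is $k^{O(1)}$ (Theorem 6).

The lower bounds rest on a gadget in which nested intervals evaluate a given monotone function. The kernel turns the constraint into a path problem in a graph that is planar except along one boundary. We shrink this graph by adapting Thorup's technique for planar distance oracles [13].

### Outline

Sections 2 and 3 give definitions and the known results behind our lower bounds. Section 4 treats interval domains, proves the lower bounds, and describes the kernel. Section 5 concludes. The appendix proves the sparsification lemma used by the kernel.

## 2 Formal Background

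A *compression* of size $f$ is a deterministic polynomial-time algorithm that maps an instance to an equivalent instance of some fixed problem, with at most $f$ bits. Here $f$ is a function of the parameters of the input. If the target is the original problem, we speak of a *kernel*. As in [10], the parameter of the output may exceed that of the input. A *polynomial parameter transformation* is a polynomial-time reduction that increases the parameter at most polynomially.

The values form an ordered set $D=\{1,\dots,d\}$, which is listed in the input. The interval $(l,r]=\{l+1,\dots,r\}$ has *ends* $l$ and $r$. A domain is a nonempty subset of $D$, given by the ends of its maximal intervals. If there are $h+1$ of these, the domain has $h$ *holes*.

Following [10], we call an interval of a variable *required* if it is the whole domain, and *optional* otherwise. We speak of $X$-intervals and $Y$-intervals according to the variable, and count them with multiplicity.

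> **Uses-Cons**(*holes*)
>
> *Instance:* Disjoint sets $X,Y$ of variables with domains in $D$.
>
> *Parameter:* The total number $k$ of holes in all domains.
>
> *Question:* Can the variables in $Y$ take values from their domains so that these values hit the domain of every variable in $X$?

We write $n$ for the input length and assume $k\ge2$ in size bounds. At most $k$ variables have holes, and there are at most $2k$ optional intervals.

A *choice* selects one interval of each variable. It is *feasible* if the constraint is consistent when each domain is replaced by its selected interval. There are at most $2^k$ choices, and the constraint is consistent if and only if one of them is feasible.

**Definition 1.** An interval $(l',r']$ is *nested* in $(l,r]$ if $l<l'$ and $r'<r$. The *height* of a required $Y$-interval $I$ is the largest $j$ for which there are required $Y$-intervals $I_1,\dots,I_j=I$, each nested in the next. The *nesting depth* $w$ is the largest height, or $1$ if there are no required $Y$-intervals.

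A *Boolean constraint network* is a set of constraints on variables with values in $\{0,1\}$. Each constraint consists of a nonempty list of distinct variables, whose length is its *arity*, and a table of allowed tuples.

## 3 Tools for Kernel Lower Bounds

Our first tool is the case of degree one of a theorem of Fomin and Golovach. With the weaker conclusion NP ⊆ coNP/poly, it goes back to [9, 6, 4].

**Theorem 1** ([8, Theorem 4]). *Let $L$ be NP-hard and let $Q$ be a parameterized problem. Suppose a polynomial-time algorithm maps any $t$ instances of $L$ of length at most $s$ to an instance of $Q$ that is positive if and only if one of them is, and whose parameter is at most $t\cdot\mathrm{poly}(s)$. If, for some $0<\varepsilon<1$, instances of $Q$ with parameter $\kappa$ have a compression of size $O((\kappa+1)^{1-\varepsilon})$, then NP = coNP.*

A *polynomial Turing kernel* decides a problem in polynomial time using oracle queries of length polynomial in the parameter. Hermelin et al. [11] introduced the class WK[1] and conjectured that problems hard for it have no such kernels.

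**Theorem 2** ([11]). *Set Cover, parameterized by the size of the universe, is WK[1]-complete under polynomial parameter transformations.*

## 4 The Uses Constraint

### 4.1 Interval Domains

We first need a criterion for the feasibility of a choice. Its proof is an earliest-deadline argument of a familiar kind, and we claim no novelty for it. A closely related problem is minimizing the largest gap in a schedule [5, Section 7].

**Lemma 1.** *A Uses constraint without holes is consistent if and only if, for every family $P$ of pairwise disjoint $X$-intervals, at least $|P|$ of the $Y$-intervals meet $\bigcup P$. Consistency can be decided in polynomial time.*

*Proof.* Necessity is clear. For sufficiency we use induction on $|X|$, the case $X=\emptyset$ being trivial.

Let $I$ be an $X$-interval with smallest maximum. Among the $Y$-intervals meeting $I$, let $J$ have smallest maximum. Give the variable of $J$ the value $p=\min(\max I,\max J)$, which lies in $I\cap J$. Delete $J$ and all $X$-intervals containing $p$. The remaining $X$-intervals lie to the right of $p$.

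Suppose a family $P$ now violates the condition. Then $J$ meets $\bigcup P$, and exactly $|P|$ of the original $Y$-intervals do. Hence $\max J>p=\max I$, and $P\cup\{I\}$ is pairwise disjoint. Every $Y$-interval meeting $I$ contains all values from $p$ to $\max J$, so it also meets $\bigcup P$. Thus $P\cup\{I\}$ violates the original condition, a contradiction.

Repeating this step finds a solution whenever one exists. ∎

Trying all choices, as in [1], now solves **Uses-Cons**(*holes*) in time $2^kn^{O(1)}$.

### 4.2 Kernel Lower Bounds

Call a Uses constraint *simple* if all domains in $X$ are intervals and each domain in $Y$ is an interval or has two values. The next theorem shows that simple constraints can store arbitrary tables, at the price of one hole per occurrence of a variable.

**Theorem 3.** *Given a Boolean constraint network with $m$ constraints of arities $q_1,\dots,q_m\le q$, one can construct, in time polynomial in $m2^q$, a simple Uses constraint with*
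$$k=q_1+\dots+q_m\qquad\text{and}\qquad w\le 2^{q+1}$$
*that is consistent if and only if the network is satisfiable. If $m=1$, its feasible choices correspond exactly to the allowed tuples.*

We prepare the proof with two gadgets. Fix $M\ge1$. A *column* is a block of $M+1$ consecutive values, called its *positions* $0,\dots,M$. Each column is the domain of a variable in $X$.

To *link* a column $C$ to the next column $C'$, we add a variable to $X$ for each $1\le h\le M$. Its domain is the interval from position $h$ of $C$ to position $h-1$ of $C'$. Suppose $Y$ uses only position $p$ in $C$, only position $p'$ in $C'$, and no value between the columns. Then these intervals are all hit if and only if $p'\le p$. A value between the columns hits them all.

Let $g:\{0,\dots,M\}\to\{0,\dots,M\}$ be nondecreasing with $g(p)\ge p$ for all $p$. A *stage* for $g$ consists of columns $C_0,\dots,C_M$, in this order, and one further value between $C_0$ and $C_1$, called the *switch*. Consecutive columns are linked. The stage has variables $y_0,\dots,y_M\in Y$ with the following interval domains.

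- The domain of $y_0$ is the whole stage.
- For $j\ge1$, the domain of $y_j$ runs from position $j$ of $C_0$ to position $g(j-1)$ of $C_{M+1-j}$.

No other domain in $Y$ will meet these columns. The switch is *on* if a variable of $Y$ from outside the stage takes it, and *off* otherwise.

**Lemma 2.** *An assignment that hits the $X$-domains of a stage uses exactly one position in each column. Such an assignment using position $p$ in $C_0$ and position $p'$ in $C_M$ exists if and only if $p'\le p$ when the switch is off, and if and only if $p'\le g(p)$ when it is on.*

*Proof.* The $M+1$ columns can be hit only by $y_0,\dots,y_M$. So each column receives exactly one of these variables, and none of them takes the switch. If the switch is off, the links give $p'\le p$.

Suppose it is on, and let $y_j$ be the variable in $C_0$. Then $j\le p$. If $j=M$, then $g(p)=M\ge p'$. Otherwise the right ends of the domains force $y_M$ into $C_1$, then $y_{M-1}$ into $C_2$, and so on, until $y_{j+1}$ is forced into $C_{M-j}$. Its position is at most $g(j)\le g(p)$. The links from this column onwards give $p'\le g(p)$.

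Conversely, suppose the stated inequality holds. In both cases $p'\le g(p)$. Put $y_p$ at position $p$ of $C_0$. Put $y_j$ at position $p'$ of $C_{M+1-j}$ if $j>p$, and at position $p'$ of $C_{M-j}$ if $j<p$.

These values lie in the domains, since $p'\le g(p)\le g(j-1)$ for $j>p$. Every column is hit, and so are all links from $C_1$ onwards. The first link is hit because $p'\le p$ or the switch is on. ∎

If we omit the switch and the link from $C_0$ to $C_1$, the stage behaves as if its switch were on. We call this a *fixed* stage.

*Example 1.* Let $M=3$ and let $g$ have the values $1,1,2,3$. If position $0$ of $C_0$ is used, it must be taken by $y_0$. Then $y_1$ lands in $C_3$, where it reaches only position $1$. If position $2$ is used, it can be taken by $y_2$. Then $y_3,y_1,y_0$ can take position $2$ of $C_1,C_2,C_3$. The identity of the variable spent in $C_0$ thus carries a number past the switch. ⊣

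Now consider a constraint of arity $q$. We read its tuples as binary numbers $0\le a<2^q$, and put $f(a)=1$ if $a$ is allowed and $f(a)=0$ otherwise. Let $M=2^{q+1}-1$. The *table gadget* consists of the following stages, in this order.

1. For each $0\le i<q$, a *positive* stage for $p\mapsto\min(M,p+2^{i+1})$.
2. A fixed stage for the function given by $g(2a)=2a+f(a)$ and $g(2a+1)=2a+1$. This function is nondecreasing for every $f$.
3. For each $0\le i<q$, a *negative* stage for $p\mapsto\min(M,p+2^{i+1})$.

We link the last column of each stage to the first column of the next. Two variables in $X$ with singleton domains force position $0$ in the first column of the gadget and position $M$ in its last column.

**Lemma 3.** *Define $0\le a,b<2^q$ as follows: bit $i$ of $a$ is $1$ exactly when the $i$th positive switch is on, and bit $i$ of $b$ is $0$ exactly when the $i$th negative switch is on. The $X$-domains of the gadget can all be hit if and only if either $a>b$, or $a=b$ and $f(a)=1$.*

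*Proof.* All the functions are nondecreasing, so by Lemma 2 it suffices to follow the largest attainable position. It is $2a$ after the positive stages and $2a+f(a)$ after the fixed stage. At the end it is
$$\min\bigl(M,\;2a+f(a)+2(2^q-1-b)\bigr)=\min\bigl(M,\;M-1+2(a-b)+f(a)\bigr).$$
This equals $M$ exactly in the stated cases. ∎

*Proof of Theorem 3.* Fix a linear order of the variables of the network. In every constraint, let later variables correspond to more significant bits. Build one table gadget for each constraint, on disjoint blocks of values.

Suppose a variable $z$ occurs in gadgets $T_1,\dots,T_h$, with indices read cyclically. For each $i$, add a variable to $Y$ with two values: the positive switch of $z$ in $T_i$ and the negative switch of $z$ in $T_{i+1}$.

Each of these variables has one hole, and there are no other holes. Required $Y$-intervals of different stages are disjoint, and a stage has at most $2^{q+1}$ of them. This gives the bounds on $k$ and $w$. The construction takes time polynomial in $m2^q$.

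Given a choice, put $\beta_i(z)=1$ if the $i$th variable for $z$ takes its positive switch, and $\beta_i(z)=0$ otherwise. In $T_i$, the bit of $z$ is then $\beta_i(z)$ in the number $a$ and $\beta_{i-1}(z)$ in the number $b$.

Suppose $\beta_i(z)$ depends on $i$ for some $z$, and take the last such $z$ in the order. There is an $i$ with $\beta_{i-1}(z)=1$ and $\beta_i(z)=0$. In $T_i$ all more significant bits of $a$ and $b$ agree. Hence $a<b$, and the choice is infeasible by Lemma 3.

All other choices correspond to assignments of the network and have $a=b$ in every gadget. By Lemma 3, such a choice is feasible if and only if the assignment satisfies every constraint. ∎

**Corollary 1.** *Every subset of $\{0,1\}^k$ is the set of feasible choices of a simple Uses constraint with $k$ holes. Hence any encoding from which the feasible choices can be recovered has at least $2^k$ bits on some such constraint.*

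*Proof.* Apply Theorem 3 with $m=1$ and $q=k$. There are $2^{2^k}$ subsets, but fewer strings of length less than $2^k$. ∎

A kernel only has to preserve consistency. The next theorem covers this weaker requirement.

**Theorem 4.** *Let $0<\varepsilon<1$ and $c\ge1$. Unless NP = coNP, the consistency problem for simple Uses constraints has no compression of size $O(w^{1-\varepsilon}k^c)$. In particular, **Uses-Cons**(holes) has no polynomial kernel unless NP = coNP.*

*Proof.* Take $t$ formulas in 3CNF of length at most $s$, where $s\ge3$. Rename their variables so that all are among $z_1,\dots,z_s$. Repeat formulas to obtain a list $F_0,\dots,F_{2^\ell-1}$ with $t\le2^\ell<2t$.

We form a network on $z_1,\dots,z_s$ and $\ell$ further variables that encode an index $i$. For each triple of the $z$-variables there is one constraint on the triple and the index. It requires that all clauses of $F_i$ whose variables lie in the triple are satisfied. The network is satisfiable if and only if some $F_i$ is.

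Theorem 3 gives, in polynomial time, an equivalent simple Uses constraint with
$$k\le s^3(\ell+3)\qquad\text{and}\qquad w\le2^{\ell+4}\le32t.$$
Consider the parameter $\kappa=w+k^{\lceil2c/\varepsilon\rceil}$. On the constructed instances, $\kappa\le t\cdot\mathrm{poly}(s)$. On all instances, $w^{1-\varepsilon}k^c\le\kappa^{1-\varepsilon/2}$. Hence Theorem 1 applies. ∎

**Theorem 5.** ***Uses-Cons**(holes) is WK[1]-hard, even for simple constraints.*

*Proof.* Consider a Set Cover instance with $u$ elements and budget $B\le u$. After removing duplicates and padding with empty sets, we may assume that there are $2^\ell$ sets, where $\ell\le u$.

Take $B$ blocks of $\ell$ Boolean variables, each block naming a set. Take a further variable $c_{i,e}$ for each element $e$ and each $0\le i\le B$. Require $c_{0,e}=0$ and $c_{B,e}=1$. For $i\ge1$, require that $c_{i,e}=1$ only if $c_{i-1,e}=1$ or the set named by block $i$ contains $e$.

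This network is satisfiable if and only if a cover exists. Its arities are at most $\ell+2$ and sum to $O(u^3)$. Theorem 3 therefore gives a polynomial parameter transformation, and we conclude by Theorem 2. ∎

### 4.3 A Kernel Linear in the Nesting Depth

**Theorem 6.** *A Uses constraint with $k$ holes and nesting depth $w$ can be reduced in polynomial time to a consistency-equivalent Uses constraint of size $w\cdot k^{O(1)}$. If no domain in $Y$ has a hole, the size is $k^{O(1)}$.*

If $n\ge2^k$, we decide the instance in polynomial time by trying all choices. So we assume $\log_2 n<k$.

Fix a choice, and let $P$ be a family of pairwise disjoint selected $X$-intervals. The *gain* of $P$ is $|P|$ plus the number of selected $Y$-intervals disjoint from $\bigcup P$. By Lemma 1, the choice is feasible if and only if every gain is at most $|Y|$.

We express gains by walks in a digraph $G$ that does not depend on the choice. Its nodes are the pairs $(c,j)$ with $0\le c\le d$ and $0\le j\le w$. We call $j$ the *level*, and put $o=(0,0)$ and $\bar o=(d,0)$. The arcs are as follows.

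| Arc | Weight |
|---|---|
| Horizontal arc $(c-1,j)\to(c,j)$ | the number of required $Y$-intervals of height at most $j$ with right end $c$ |
| Upward arc $(c,j-1)\to(c,j)$ | minus the number of required $Y$-intervals $(l,r]$ of height $j$ with $l<c<r$ |
| Downward arc $(c,j)\to(c,j-1)$ | $0$ |
| $X$-arc $(l,0)\to(r,0)$, for each required $X$-interval $(l,r]$ | $1$ |

The digraph $G^+$ has additional arcs, called *shortcuts*. Each has the weight of the horizontal path between its endpoints. It also has a *bonus*, which depends on the choice. Call the ends of the optional intervals *terminals*.

- For each optional $X$-interval $(l,r]$ there is an $X$-shortcut $(l,0)\to(r,0)$. Its bonus is $1$ if the interval is selected, and $0$ otherwise.
- If $Y$ has holes, there is a $Y$-shortcut $(u,j)\to(v,j)$ for all terminals $u<v$ and all levels $j$. Its bonus is the number of selected optional $Y$-intervals contained in $(u,v]$.

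**Lemma 4.** *For every choice, each walk in $G^+$ has total bonus at most $k$. The largest gain equals the maximum of weight plus bonus over all walks from $o$ to $\bar o$.*

*Proof.* Say that an arc from $(l,j)$ to $(r,j)$ *crosses* the values in $(l,r]$ at level $j$. First coordinates never decrease, so a walk crosses each value at most once. Each selected optional interval therefore contributes at most once to the bonus, which proves the first claim.

Consider a walk from $o$ to $\bar o$. Let $P$ consist of the intervals of its $X$-arcs and of its $X$-shortcuts with bonus $1$. They are pairwise disjoint and contribute $|P|$. A selected optional $Y$-interval contributes only if it is disjoint from $\bigcup P$.

A required $Y$-interval $(l,r]$ of height $j$ contributes $+1$ if $r$ is crossed at level at least $j$. It contributes $-1$ whenever the walk moves up to $(c,j)$ with $l<c<r$. If the interval meets $\bigcup P$, one of its values is crossed at level $0$. To collect the $+1$, the walk must then make such an upward move. Hence the interval contributes at most $0$ if it meets $\bigcup P$, and at most $1$ otherwise. So weight plus bonus is at most the gain of $P$.

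Conversely, let $P$ be given. We cross its members by their $X$-arcs or $X$-shortcuts. For each maximal interval $(a,b]$ of $D\setminus\bigcup P$, let $j$ be the largest height of a required $Y$-interval contained in it, or $0$ if there is none. We move up from $(a,0)$ to $(a,j)$, horizontally to $(b,j)$, and down to $(b,0)$. On the way we use the $Y$-shortcut between the first and last terminal among $a,\dots,b$, if it exists.

Every selected $Y$-interval contained in $(a,b]$ contributes $1$. An interval $(l,r]$ charged on the way up has $l<a<r$ and height at most $j$. It satisfies $r\le b$, since otherwise an interval of height $j$ would be nested in it. Its charge is therefore repaid on the horizontal part. Thus the walk attains the gain of $P$. ∎

All cycles of $G$ are vertical and have nonpositive weight. So we can compute the maximum weight $\pi(z)$ of a walk in $G$ from $o$ to each node $z$. We apply the usual reweighting by potentials, and define the *cost* of an arc $z\to z'$ of $G^+$ as
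$$\pi(z')-\pi(z)-\mathrm{weight}(z\to z').$$
Costs are nonnegative integers, and every node is reachable from $o$ in $G$ at cost $0$.

Put $\Delta=|Y|-\pi(\bar o)$. By Lemma 4, a choice is feasible if and only if
$$\text{bonus}-\text{cost}\le\Delta\quad\text{for every walk from $o$ to $\bar o$ in $G^+$.}\tag{1}$$
If $\Delta<0$, no choice is feasible. If $\Delta\ge k$, all are. We may thus assume $0\le\Delta<k$. Then every walk violating (1) has cost less than $k$.

It therefore suffices to preserve small distances between the endpoints of shortcuts. A table of these distances would be quadratic in $w$. The following lemma, proved in the appendix, avoids this. Let $\mathrm{dist}$ denote distance in $G$ with respect to costs.

**Lemma 5.** *Given a set $Z$ of nodes of $G$, one can compute in polynomial time a digraph $H$ with $Z\subseteq V(H)\subseteq V(G)$, with $O(|Z|k^2\log n)$ nodes and arcs, and with arc costs in $\{0,\dots,k-1\}$, such that:*

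1. *every arc $z\to z'$ of $H$ has cost at least $\mathrm{dist}(z,z')$;*
2. *if $s,t\in Z$ and $\mathrm{dist}(s,t)<k$, then $H$ has a walk from $s$ to $t$ of cost $\mathrm{dist}(s,t)$.*

*Proof of Theorem 6.* Let $Z$ consist of $o$, $\bar o$ and the endpoints of all shortcuts. There are at most $4k$ terminals, so $|Z|=O(kw)$ and there are $O(k^2w)$ shortcuts. Obtain $H^+$ from the digraph of Lemma 5 by adding the shortcuts of cost less than $k$.

Since $\log_2n<k$, the digraph $H^+$ has $O(k^4w)$ nodes and arcs. If $Y$ has no holes, there are only $O(k)$ shortcuts, and the bound is $O(k^4)$.

We claim that a choice is feasible if and only if there is a labeling $\psi:V(H^+)\to\{0,\dots,k\}$ with $\psi(\bar o)\le\Delta$ and
$$\psi(z')\ge\psi(z)+\mathrm{bonus}(z\to z')-\mathrm{cost}(z\to z')\tag{2}$$
for every arc of $H^+$. Arcs other than shortcuts have bonus $0$.

If the choice is feasible, let $\psi(z)$ be the maximum of bonus minus cost over walks from $o$ to $z$ in $G^+$. This number lies between $0$ and $k$. Condition (1) gives $\psi(\bar o)\le\Delta$, and part 1 of Lemma 5 gives (2).

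If the choice is infeasible, take a walk violating (1). Its cost is less than $k$, and removing its shortcuts leaves segments between nodes of $Z$. By part 2 of Lemma 5, some walk from $o$ to $\bar o$ in $H^+$ also has bonus minus cost greater than $\Delta$. Summing (2) along it would give $\psi(\bar o)>\Delta$. This proves the claim.

A choice is described by at most $2k$ bits. Its validity, and each condition on $\psi$, can be checked by a circuit of size $k^{O(1)}$. The standard translation of circuits gives a 3CNF formula with $w\cdot k^{O(1)}$ variables and clauses that is satisfiable if and only if the constraint is consistent.

We translate the formula back by the construction of [3], also used in [10]. The values are the literals. The domains in $X$ are the clauses and the pairs $\{z,\neg z\}$. For each Boolean variable, $Y$ has one variable whose domain is the whole set of values. Hitting the pairs uses up all of $Y$ and defines a truth assignment. The clauses are hit exactly when this assignment satisfies the formula.

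Writing the ends of the intervals in binary costs a further factor $O(k)$, since $w\le n<2^k$. The size is thus $w\cdot k^{O(1)}$, and the factor $w$ is absent if $Y$ has no holes. ∎

## 5 Conclusion

The polynomial kernel for AtMost-NValue extends to Uses when the nesting depth is polynomial in the number of holes, and when all holes lie in $X$. Unless NP = coNP, it does not extend to Uses in general, and the linear dependence on the nesting depth cannot be lowered to a smaller power. Interval domains, although easy to solve, can store arbitrary tables that a few holes suffice to query.

We have not optimized the power of $k$ in Theorem 6, and our kernel may have more holes than its input. It remains open whether size $w\cdot k^{O(1)}$ can be achieved without increasing the number of holes.

## Appendix: Proof of Lemma 5

We separate the graph by fundamental cycles, following Lipton and Tarjan [12], and record connections to separating paths, following Thorup [13]. The extra work concerns the $X$-arcs, which make $G$ nonplanar and can jump over a separator.

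Call a directed path of cost $0$ *tight*, and call the nodes at level $0$ *bottom nodes*. Choose a spanning arborescence of $G$ rooted at $o$ whose arcs have cost $0$. For a node $z$, let $Q(z)$ be the part of its root path that starts at the last bottom node. This path is tight, uses no $X$-arc, and contains exactly one bottom node.

Without the $X$-arcs and the directions, $G$ is a plane grid. Add a node $z^*$ below the grid, adjacent to all bottom nodes, and add edges to obtain a plane triangulation. Let $Q(z^*)$ be empty.

The edges of the paths $Q(z)$, together with the edges from $z^*$ to the bottom nodes, form a spanning tree $T$. The remaining edges form a spanning tree $T^*$ of the dual graph, with maximum degree at most $3$. Deleting an edge $zz'$ from $T^*$ separates the faces inside the fundamental cycle of $zz'$ in $T$ from those outside. The nodes of this cycle lie in $Q(z)\cup Q(z')\cup\{z^*\}$.

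The horizontal arcs at level $0$ have weight $0$, so $\pi$ is nondecreasing along the bottom row. The bottom nodes with a given potential therefore form a tight path, if there are any. The *separator* of $zz'$ consists of the following at most $2k+4$ tight paths:

- the paths $Q(z)$ and $Q(z')$;
- for each bottom node $(a,0)$ on these two paths and each $0\le i\le k$, the path of bottom nodes with potential $\pi(a,0)+i$.

**Claim 1.** *Let $s$ and $t$ be nodes of $G$ incident with faces on different sides of the fundamental cycle of $zz'$. Every walk in $G$ from $s$ to $t$ of cost less than $k$ meets a path of the separator of $zz'$.*

*Proof.* Replace each $X$-arc of the walk by the corresponding part of the bottom row. The resulting walk lies in the grid. By the Jordan curve theorem it meets the cycle, in a node other than $z^*$. If this node belongs to the original walk, we are done.

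Otherwise it is a bottom node $(a,0)$ of $Q(z)$ or $Q(z')$, and the walk uses an $X$-arc $(l,0)\to(r,0)$ with $l<a<r$. The cost of this arc is $\pi(r,0)-\pi(l,0)-1\le k-1$. Hence
$$\pi(a,0)\le\pi(r,0)\le\pi(l,0)+k\le\pi(a,0)+k,$$
and $(r,0)$ lies on a path of the separator. ∎

A tree with maximum degree at most $3$ and at least two nodes has an edge whose deletion leaves at most three quarters of the nodes in each part. Split $T^*$ recursively in this way until only single faces remain. There are $O(n^2)$ faces, so the recursion has depth $O(\log n)$.

Assign to each $s\in Z$ an incident face. Associate with $s$ the $O(\log n)$ edges that were used to split parts containing this face. We construct the arcs of $H$ in three groups.

1. Take each $s\in Z$, each path $Q$ in the separator of an edge associated with $s$, and each $0\le\lambda<k$. Add an arc of cost $\lambda$ from $s$ to the first node $z$ of $Q$ with $\mathrm{dist}(s,z)\le\lambda$. Add an arc of cost $\lambda$ to $s$ from the last node $z$ of $Q$ with $\mathrm{dist}(z,s)\le\lambda$. Mark these nodes on $Q$. An arc is omitted if its node does not exist.
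2. On each such path $Q$, join each marked node to the next by an arc of cost $0$.
3. If $s,t\in Z$ are assigned the same face and $\mathrm{dist}(s,t)<k$, add an arc $s\to t$ of cost $\mathrm{dist}(s,t)$.

The nodes of $H$ are those of $Z$ and the marked nodes. The first group has $O(|Z|k^2\log n)$ arcs, and the second has no more. The third has $O(|Z|)$, since faces are triangles. All steps take polynomial time, and part 1 of the lemma holds by construction.

For part 2, let $s,t\in Z$ with $\mathrm{dist}(s,t)<k$. If they are assigned the same face, the third group provides the walk. Otherwise their faces were separated by an edge associated with both. By Claim 1, a cheapest walk from $s$ to $t$ visits a node $z$ on a path $Q$ of that edge's separator.

Put $\lambda=\mathrm{dist}(s,z)$ and $\lambda'=\mathrm{dist}(z,t)$, so that $\lambda+\lambda'=\mathrm{dist}(s,t)$. The first group has an arc of cost $\lambda$ from $s$ to a node of $Q$ no later than $z$. It also has an arc of cost $\lambda'$ to $t$ from a node of $Q$ no earlier than $z$. The second group connects these two nodes at cost $0$, which completes the required walk. ∎

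## References

[1] C. Bessière, E. Hebrard, B. Hnich, Z. Kiziltan, C.-G. Quimper, and T. Walsh. The parameterized complexity of global constraints. In *AAAI 2008*, pages 235–240.

[2] C. Bessière, E. Hebrard, B. Hnich, Z. Kiziltan, and T. Walsh. Range and Roots: Two common patterns for specifying and propagating counting and occurrence constraints. *Artificial Intelligence*, 173:1054–1078, 2009.

[3] C. Bessière, E. Hebrard, B. Hnich, and T. Walsh. The complexity of global constraints. In *AAAI 2004*, pages 112–117.

[4] H. L. Bodlaender, B. M. P. Jansen, and S. Kratsch. Kernelization lower bounds by cross-composition. *SIAM Journal on Discrete Mathematics*, 28(1):277–305, 2014.

[5] M. Chrobak, M. Golin, T.-W. Lam, and D. Nogneng. Scheduling with gaps: New models and algorithms. arXiv:1410.7092, 2014.

[6] H. Dell and D. van Melkebeek. Satisfiability allows no nontrivial sparsification unless the polynomial-time hierarchy collapses. *Journal of the ACM*, 61(4), 2014.

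[7] F. V. Fomin, S. Gaspers, P. Golovach, K. Suchan, S. Szeider, E. J. van Leeuwen, M. Vatshelle, and Y. Villanger. $k$-Gap interval graphs. arXiv:1112.3244, 2011.

[8] F. V. Fomin and P. A. Golovach. Kernelization lower bounds under NP ≠ coNP. arXiv:2612.25558, 2026.

[9] L. Fortnow and R. Santhanam. Infeasibility of instance compression and succinct PCPs for NP. *Journal of Computer and System Sciences*, 77(1):91–106, 2011.

[10] S. Gaspers and S. Szeider. Guarantees and limits of preprocessing in constraint satisfaction and reasoning. *Artificial Intelligence*, 216:1–19, 2014.

[11] D. Hermelin, S. Kratsch, K. Sołtys, M. Wahlström, and X. Wu. A completeness theory for polynomial (Turing) kernelization. *Algorithmica*, 71(3):702–730, 2015.

[12] R. J. Lipton and R. E. Tarjan. A separator theorem for planar graphs. *SIAM Journal on Applied Mathematics*, 36(2):177–189, 1979.

[13] M. Thorup. Compact oracles for reachability and approximate distances in planar digraphs. *Journal of the ACM*, 51(6):993–1024, 2004.
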